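# Memorization at Vanishing Loss: Flexibility and Stability in Projection Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection learning, proposed by Chen and Slepčev, generates samples by applying a learned nearest-point projection to noised training points. Its loss contains a geometric term, $|DT(x)(T(x)-x)|^2$, meant to exclude memorization without restricting model capacity. We determine what a small value of this loss implies. In ambient dimension $D\ge3$, every smooth map has an arbitrarily small $C^{1/2}$ perturbation that makes the geometric term arbitrarily small. The exponent and the dimension are sharp. Consequently, on every training set there are neural networks with loss arbitrarily close to zero and memorization score arbitrarily close to one. For dense samples of a $d$-manifold we also construct exact Lipschitz minimizers that return training points on nearly a fraction $1-d/D$ of their domain.

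We then replace the geometric term by a derivative-free comparison of two noised copies of a training point. At noise level $\sigma$, the new loss bounds the squared projection error of every measurable map up to $O(\sigma^4)$. The constants do not depend on $D$, so the noise may be much longer than the reach. Near-minimizers have vanishing memorization score and, for $d\ge3$, attain the minimax Wasserstein rate for $H^1$ densities.

## 1 Introduction

A diffusion model that minimizes its empirical loss reproduces its training set [4]. When it generalizes, the cause lies outside the objective, for instance in the architecture or the training time [5]. Chen and Slepčev [7] proposed to remove this defect by changing what is learned. They train a map $T$ to be the nearest-point projection $\Pi_{\mathcal M}$ onto the data manifold $\mathcal M$. A projection is constant on the segment from $x$ to $T(x)$, so they penalize the residual
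$$\mathcal R(T)(x):=DT(x)\,(T(x)-x).$$
By companion work of Slepčev and Ullrich, stated in [7, Theorems 2.1 and 3.1], exact smooth minimizers map onto a manifold of the correct dimension and therefore cannot output only training points.

Training produces small loss, however, and not exact minimizers. Moreover, the generalization bound [7, Theorem 3.2] contains the projection error of the trained map as an uncontrolled term. The aim of the method, a model that improves as it is optimized, thus depends on the following question. *Does a small loss force a map of unrestricted capacity to be close to the projection and to generate new samples?*

We show that the answer is no for the objective of [7], and yes after the geometric term is replaced.

**Our contribution.** First, we prove that for $D\ge3$ approximate solutions of $\mathcal R(T)=0$ are dense, and we find the exact thresholds at which this fails. Second, we compute the relaxation of the finite-sample objective. The geometric term disappears from it, and the nearest-neighbor map is a limit of a minimizing sequence. A separate construction gives memorization with a Lipschitz constant independent of the sample size and of $D$. Third, we give a loss that controls the projection error, the Wasserstein error and the memorization score of every measurable map. This guarantee covers noise beyond the reach, a regime left open in [7]. None of these results contradicts the theorems of [7] on exact smooth minimizers.

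**Convex integration and semicontinuity.** Our density proof adds fast spirals one at a time, an idea due to Nash [19]; see [8] for its use in fluid equations. Eisen [10] and Černý and Malý [6] constructed convex, noncoercive integrands for vector-valued maps whose integrals are not lower semicontinuous. Here the failure is total, and the integrand is the square of a determined first-order system.

**Projections from denoisers.** Shen, Hsieh and He [23] recover the projection within a class of smooth eikonal potentials built from the intrinsic dimension and tangent estimates. Huang et al. [15] bound the squared projection error by the excess *population* denoising loss plus $O(\sigma^4)$, for $C^4$ densities. Lyu et al. [18] show that the exact empirical denoiser acts as a projection and generates at the $\mathcal W_1$ rate $n^{-2/(d+4)}$. Their analysis allows noise beyond the reach; see also [3] for diffusion bounds in high ambient dimension. Our inequality has the same form as that of [15], but concerns an empirical loss. It holds down to the covering scale of the sample and needs no smoothness of the density.

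**Orthogonality penalties.** Gerber [12] studies a penalty that makes the residual of an autoencoder orthogonal to its derivative. Our loss is a finite-difference relative, in which the residual and the displacement come from independent noise draws. That independence is the source of its stability.

**Outline.** Section 2 studies the geometric term alone. Section 3 constructs memorizing maps. Section 4 introduces the new loss and its guarantees. All proofs are in Appendix A.

## 2 The geometric term: population level

Throughout, $\mathcal M\subset\mathbb R^D$ is a compact smooth manifold without boundary, of dimension $1\le d<D$ and reach at least $r$. Its open $\delta$-neighborhood is $\mathcal M_\delta$.

### 2.1 Flexibility

**Theorem 2.1.** *Let $D\ge3$, let $U\subset\mathbb R^D$ be bounded and open, and let $S\in C^\infty(\mathbb R^D;\mathbb R^D)$. For every $1\le p<\infty$ and $\varepsilon>0$ there is $w\in C_c^\infty(U;\mathbb R^D)$ with*
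$$\|w\|_{C^{1/2}}\le\varepsilon\qquad\text{and}\qquad\|\mathcal R(S+w)\|_{L^p(U)}\le\varepsilon .$$

The residual measures how $T$ changes along trajectories of $\dot x=T(x)-x$. The perturbation drives these trajectories onto thin sheets. The change then takes place on a set of small volume, where an integral penalty hardly sees it.

For the population objective of [7], take $U=\mathcal M_\delta\setminus\mathcal M$. The geometric term becomes arbitrarily small, the fixed-point term on $\mathcal M$ is unchanged, and the two other terms change arbitrarily little.

### 2.2 Rigidity

The restrictions on the Hölder exponent, on $p$ and on $D$ are all necessary.

**Theorem 2.2.** *Let $S$ and $T_k$ be smooth, with $T_k\to S$ uniformly on $U$ and $\mathcal R(T_k)\to0$ in $L^1(U)$.*

(a) *If $T_k\to S$ in $C^\alpha(U)$ for some $\alpha>1/2$, then $\mathcal R(S)=0$ in $U$.*

(b) *If $\mathcal R(T_k)\to0$ uniformly on $U$, then $\mathcal R(S)=0$ in $U$.*

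(c) *If $D=2$, then $\mathcal R(S)(x)$ is parallel to $S(x)-x$ for all $x\in U$.*

## 3 Memorization from finite data

### 3.1 Finite-sample objective and memorization score

Let $X_{1:n}\subset\mathcal M$ be the training set, $\mu_n$ its empirical measure and $\Pi_n$ the nearest-neighbor map onto it. Put $\mathcal M_{n,\delta}=\bigcup_iB(X_i,\delta)$. Let $\nu$, the law of the noised points, have a bounded density that vanishes outside $\mathcal M_{n,\delta}$. This includes the noise law $\mu_n*\eta_\delta$ used in [7].

The algorithm of [7] redraws the noised points at every step, so we study the expected objective
$$\mathcal E(T)=\frac1n\sum_{i=1}^n|T(X_i)-X_i|^2+sA(T)+(1-s)B(T)+\mathcal E_0(T),$$
where $s\in[0,1]$, $\underline\delta\ge0$, and
$$A(T)=\int|DT(T(y))(T(y)-y)|^2\,d\nu(y),\qquad B(T)=\int|\mathcal R(T)|^2\,d\nu,$$
$$\mathcal E_0(T)=\int\big(|T(y)-\Pi_ny|-\underline\delta\big)_++\big(|T(y)-y|-\delta\big)_+\,d\nu(y).$$
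The three-term objective in the experiments of [7] omits the last summand and is no larger.

Let the data law $\mu$ have a density on $\mathcal M$. Put $N_t=\{x:\operatorname{dist}(x,X_{1:n})\le t\}$. The memorization score [7] of a generated law $\pi$ is
$$\operatorname{Memo}(\pi)=\frac1{m_n}\int_0^\infty\big(\pi(N_t)-\mu(N_t)\big)_+dt,\qquad m_n=\int_0^\infty\big(1-\mu(N_t)\big)dt .$$
It lies in $[0,1]$ and equals $1$ if $\pi$ is supported on $X_{1:n}$. The function $\operatorname{dist}(\cdot,X_{1:n})$ is $1$-Lipschitz, and $\mathcal W_1$ on the line is the $L^1$ distance between distribution functions. Hence
$$|\operatorname{Memo}(\pi)-\operatorname{Memo}(\pi')|\le\mathcal W_1(\pi,\pi')/m_n.\tag{1}$$

### 3.2 Structure of minimizing sequences

**Theorem 3.1.** *Let $D\ge3$. For every bounded measurable $S:\mathbb R^D\to\mathbb R^D$ there are smooth maps $T_k$ that fix every $X_i$ and satisfy*
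$$T_k\to S\ \text{ in }L^2(\nu),\qquad A(T_k)+B(T_k)\to0 .$$
*If $S$ takes finitely many values, one can also arrange that $\nu(T_k\ne S)\to0$.*

The functional $\mathcal E_0$ is continuous on $L^2(\nu)$, so it is the lower semicontinuous envelope of $\mathcal E$. The limits of minimizing sequences are therefore exactly the maps with $\mathcal E_0(S)=0$. One of them is $\Pi_n$.

**Corollary 3.2.** *Let $D\ge3$. For every training set, all $\delta,\underline\delta,s$ and every $\varepsilon>0$, there is a smooth $T$ with*
$$\mathcal E(T)<\varepsilon,\qquad\operatorname{Memo}(T_\#\nu)>1-\varepsilon,\qquad\nu(T=\Pi_n)>1-\varepsilon .$$
*The first two inequalities can be achieved by a network with one hidden layer and any smooth nonpolynomial activation.*

### 3.3 Lipschitz minimizers

The maps above have large derivatives. We now show that memorization does not need them. The finite-sample theorem [7, Theorem 3.1] concerns $C^2$ minimizers of
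$$\widetilde E_n'(T)=\frac1n\sum_i|T(X_i)-X_i|^2+\int_{\mathcal M_{n,\delta}}|\mathcal R(T)|^2+\big(\operatorname{dist}(T(x),X_{1:n})-\underline\delta\big)_++\big(|T(x)-x|-\delta\big)_+dx .$$
Let $h=\max_{z\in\mathcal M}\operatorname{dist}(z,X_{1:n})$ be the covering radius.

**Theorem 3.3.** *Let $0<\varepsilon<1$ and $0<\delta\le\varepsilon r/(16d)$. There is $h_0=h_0(\mathcal M,\delta,\varepsilon)>0$ with the following property. If $h\le\min\{h_0,\underline\delta\}$, there is a $(4d/\varepsilon)$-Lipschitz map $T:\overline{\mathcal M_{n,\delta}}\to\mathcal M$ with $\widetilde E_n'(T)=0$ and*
$$\big|\{x\in\mathcal M_{n,\delta}:T(x)\in X_{1:n}\}\big|\ \ge\ (1-\varepsilon)\Big(1-\frac dD\Big)\,|\mathcal M_{n,\delta}| .$$
*It is the uniform limit of smooth $(4d/\varepsilon)$-Lipschitz maps whose energies tend to zero.*

This map has zero loss and takes its values on the true manifold. Yet when $D\gg d$ and $\varepsilon$ is small, nearly all of its outputs are training points.

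## 4 A stable objective

### 4.1 The two-copy loss

We now use Gaussian noise. Let $I$ be uniform on $\{1,\dots,n\}$ and let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^D$, all independent. Set
$$Y=X_I+\sigma Z,\qquad Y'=X_I+\sigma Z'.$$
Write $\gamma_i=\mathcal N(X_i,\sigma^2I_D)$ and $\nu_\sigma=\frac1n\sum_i\gamma_i$. With the data held fixed, define
$$F_n(T)=\frac1{\sigma^2}\,\mathbb E\big\langle Y-T(Y),\,T(Y')-X_I\big\rangle^2+\mathbb E\big(|T(Y)-\Pi_nY|-\underline\delta\big)_+^2 .\tag{2}$$
The first term asks that the noise removed from one copy be orthogonal to the noise kept in the other. The second is a squared version of a term in $\mathcal E_0$. The loss has unbiased minibatch estimates. It uses no Jacobian, no tangent estimate and no rank constraint.

**Assumption 4.1.** (i) $\mathcal M$ is connected, and $X_1,\dots,X_n$, $n\ge2$, are i.i.d. with density $\rho$ satisfying $\rho_0^{-1}\le\rho\le\rho_0$. (ii) The scales satisfy
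$$h_n:=C_0\Big(\frac{\log n}n\Big)^{1/d}\le\underline\delta\le\frac\sigma8,\qquad\sigma\le c_0,$$
where $C_0$ is sufficiently large and $c_0$ sufficiently small in terms of $d,r,\rho_0$.

The noise has length about $\sigma\sqrt D$, which may exceed the reach by any factor. The map $\Pi_{\mathcal M}$ is still defined almost everywhere.

### 4.2 Stability

**Theorem 4.2.** *Under Assumption 4.1 there is $C=C(d,r,\rho_0)$ such that, with probability at least $1-n^{-4}$, every measurable $T:\mathbb R^D\to\mathbb R^D$ satisfies*
$$\|T-\Pi_{\mathcal M}\|_{L^2(\nu_\sigma)}^2\le C\big(F_n(T)+\sigma^4\big).\tag{3}$$
*Conversely, on the same event, if $\|T-\Pi_{\mathcal M}\|_{L^2(\gamma_i)}\le\varepsilon\le\sigma$ for all $i$, then $F_n(T)\le C(\varepsilon^2+\sigma^4)$. In particular $\inf F_n\le C\sigma^4$.*

For $\sigma=8h_n$, every map whose loss is within $O(\sigma^4)$ of the infimum lies within $O((\log n/n)^{2/d})$ of $\Pi_{\mathcal M}$. This is the order of the minimax Hausdorff error for estimating $\mathcal M$ [16].

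### 4.3 Generalization and memorization bounds

Put $v_1(\sigma)=1$, $v_2(\sigma)=\sqrt{\log(1/\sigma)}$, and $v_d(\sigma)=\sigma^{1-d/2}$ for $d\ge3$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $\|\nabla\rho\|_{L^2(\mathcal M)}\le\rho_1$. Let $T$ be any measurable map depending measurably on the sample, and let $\bar F=\mathbb EF_n(T)$, with expectation over the sample. Then*
$$\mathbb E\,\mathcal W_2(\mu,T_\#\nu_\sigma)\le C\big(\bar F^{1/2}+\sigma^2+n^{-1/2}v_d(\sigma)\big),\tag{4}$$
$$\mathbb E\operatorname{Memo}(T_\#\nu_\sigma)\le C\big(n^{1/d}(\bar F^{1/2}+\sigma^2)+(n\sigma^d)^{-1/2}\big),\tag{5}$$
*where $C=C(d,r,\rho_0,\rho_1)$. Both bounds also hold with $\bar F=\mathbb E[F_n(T)-\inf F_n]$.*

Let $d\ge3$ and $\sigma=n^{-1/(d+2)}$. Every map with optimization error $O(\sigma^4)$ then generates at the rate $n^{-2/(d+2)}$, which is minimax for $H^1$ densities [9, Theorem 3.1].

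In every intrinsic dimension, (5) separates the optimum from memorization. Suppose $8h_n\le\sigma\ll n^{-1/(2d)}$. The optimal loss is $o(n^{-2/d})$, while a memorization score bounded away from zero costs at least $cn^{-2/d}$. This threshold is sharp up to a logarithm, since Theorem 4.2 and Lemma 4.5 below give $F_n(\Pi_n)\le Ch_n^2$.

The proofs rest on two lemmas. The first shows that the first term of (2) forces $T$ to be nearly an affine orthogonal projection around each training point.

**Lemma 4.4.** *Let $g:\mathbb R^D\to\mathbb R^D$ satisfy $\mathbb E|g(Z)|^2<\infty$. There is an orthogonal projection matrix $Q$ with*
$$\mathbb E|g(Z)-\sigma QZ|^2\le\frac4{\sigma^2}\,\mathbb E\langle\sigma Z-g(Z),\,g(Z')\rangle^2 .$$

The second linearizes nearest-point maps without a tubular neighborhood. Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$.

**Lemma 4.5.** *Under Assumption 4.1(i), let $x\in\mathcal M$ and $0<\sigma\le1$. There is $\Xi=\Xi(Z)\ge0$ with $\mathbb E\Xi^2\le C(d,r,\rho_0)$ such that, for every closed $K\subset\mathcal M$ containing $x$, every point $y$ of $K$ nearest to $x+\sigma Z$ satisfies*
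$$|y-x-\sigma P_xZ|\le\max_{z\in\mathcal M}\operatorname{dist}(z,K)+\sigma^2\Xi .$$

## 5 Conclusion

The equation $DT(x)(T(x)-x)=0$ strongly constrains its smooth solutions, but for $D\ge3$ its least-squares penalty places no constraint on limits. The absence of memorization in the experiments of [7] therefore cannot be explained by the value of the loss alone. The two-copy loss supplies the missing property: its value bounds the projection error and the memorization score, whatever the architecture or optimizer.

**Open questions and future work.** We make no claim about which maps gradient descent finds, and we have not tested (2) numerically. Theorem 4.2 controls $T$ under the noise law, and a stable objective with uniform accuracy on a fixed tube remains to be found. Extensions to noisy samples and to unions of manifolds are also open.

## A Technical appendix

### A.1 Notation and standard facts

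We write $d_{\mathcal M}$ for geodesic distance, $\|\cdot\|_F$ for the Frobenius norm, $P^\perp=I_D-P$, and $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. The Hölder seminorm is $[w]_{1/2}$, and $\|w\|_{C^{1/2}}=\|w\|_\infty+[w]_{1/2}$. We use the following consequences of the reach bound [1, 11, 20].

**(G1)** For $x,y\in\mathcal M$ one has $|P_x^\perp(y-x)|\le|y-x|^2/(2r)$. If $N$ is a unit normal at $x$ and $0\le t<r$, then $\operatorname{dist}(x+tN,\mathcal M)=t$.

**(G2)** The second fundamental form has norm at most $1/r$. Hence $|\exp_xv-x-v|\le|v|^2/(2r)$ and $\|P_x-P_y\|_F\le\sqrt{2d}\,d_{\mathcal M}(x,y)/r$. Sectional curvatures are at least $-2/r^2$.

**(G3)** Under Assumption 4.1(i), the geodesic diameter is at most $C$, and $d_{\mathcal M}(x,y)\le C|x-y|$. Also $ct^d\le\mu(B(x,t))\le Ct^d$ for $x\in\mathcal M$ and $0<t\le\operatorname{diam}\mathcal M$. These constants depend only on $d,r,\rho_0$.

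For smooth $T,w$ and $b(x)=T(x)-x$, we have
$$\mathcal R(T+w)=\mathcal R(T)+DT\,w+Dw\,b+Dw\,w.\tag{6}$$

### A.2 Proofs for Section 2

**Lemma A.1.** *Let $D\ge3$, let $U$ be bounded and open, and let $T$ be smooth on $\mathbb R^D$ with $\sup_U|\mathcal R(T)|\le m$. For all $\tau\in(0,1]$ and $\kappa>0$ there is $w\in C_c^\infty(U;\mathbb R^D)$ with $\|w\|_\infty\le\kappa$, $[w]_{1/2}\le2\sqrt{\tau m}$, and*
$$\sup_U|\mathcal R(T+w)|\le\sup_U|\mathcal R(T)|+\kappa,\qquad\int_U|\mathcal R(T+w)|^2\le\Big(1-\frac\tau4\Big)\int_U|\mathcal R(T)|^2 .$$

*Proof.* If $\mathcal R(T)$ vanishes on $U$, take $w=0$. Otherwise fix $\beta\in(0,1/2)$ so small that $3\beta m\le\kappa$ and
$$1-\tfrac25\tau+15\beta\le(1-\beta)^2\big(1-\tfrac\tau3\big).\tag{7}$$

**1. Choose a phase.** Let $x_0\in U$ satisfy $a:=\mathcal R(T)(x_0)\ne0$. Then $b(x_0)\neq0$. Put $e=a/|a|$. Since $D\ge3$, there is a unit vector $\xi$ orthogonal to both $e$ and $b(x_0)$.

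Solve $b\cdot\nabla\phi=0$ near $x_0$ by characteristics, with $\phi=\xi\cdot(x-x_0)$ on the hyperplane $x_0+b(x_0)^\perp$. Then $\nabla\phi(x_0)=\xi$. On every sufficiently small closed ball $\mathsf B\subset U$ centered at $x_0$,
$$|\nabla\phi-\xi|\le\beta,\qquad|\mathcal R(T)-a|\le\beta|a| .$$

**2. Add a spiral.** Choose $\chi\in C_c^\infty(\operatorname{int}\mathsf B;[0,1])$ with $\int\chi^2\ge\frac9{10}|\mathsf B|$, and set
$$w=\sqrt{\tau|a|/\lambda}\;\chi\,\big(\xi\sin\lambda\phi+e\cos\lambda\phi\big).$$
As $\lambda\to\infty$, uniformly on $\mathsf B$,
$$Dw=\sqrt{\tau|a|\lambda}\;\chi\,\big(\xi\cos\lambda\phi-e\sin\lambda\phi\big)\otimes\nabla\phi+O(\lambda^{-1/2}).$$
The terms $DT\,w$ and $Dw\,b$ in (6) are $O(\lambda^{-1/2})$, the latter because $b\cdot\nabla\phi=0$. The scalar $\nabla\phi\cdot(\xi\sin\lambda\phi+e\cos\lambda\phi)$ is within $\beta$ of $\sin\lambda\phi$. Thus, for large $\lambda$,
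$$\big|\mathcal R(T+w)-|a|z\big|\le3\beta|a|,\qquad z:=e+\tau\chi^2\sin\lambda\phi\,\big(\xi\cos\lambda\phi-e\sin\lambda\phi\big).$$
Since $e\perp\xi$,
$$|z|^2=1-(2\tau\chi^2-\tau^2\chi^4)\sin^2\lambda\phi\le1-\tau\chi^2\sin^2\lambda\phi .$$
It follows that $|\mathcal R(T+w)|\le|a|+\kappa$ on $\mathsf B$, and that
$$|\mathcal R(T+w)|^2\le|a|^2\big(1-\tau\chi^2\sin^2\lambda\phi+15\beta\big).$$
As $\nabla\phi\ne0$, integration by parts gives $\int\chi^2\sin^2\lambda\phi\to\frac12\int\chi^2>\frac25|\mathsf B|$. By (7), for large $\lambda$,
$$\int_{\mathsf B}|\mathcal R(T+w)|^2\le\Big(1-\frac\tau3\Big)\int_{\mathsf B}|\mathcal R(T)|^2 .$$

**3. Cover.** By Vitali's theorem, finitely many disjoint balls of this kind carry at least $3/4$ of $\int_U|\mathcal R(T)|^2$. Let $w$ be the sum of their spirals, with one common large $\lambda$. Both residual bounds follow. Also $\|w\|_\infty\le\sqrt{\tau m/\lambda}\le\kappa$ and $\|Dw\|_\infty\le2\sqrt{\tau m\lambda}$. Hence $[w]_{1/2}\le(2\|w\|_\infty\|Dw\|_\infty)^{1/2}\le2\sqrt{\tau m}$. ∎

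**Proof of Theorem 2.1.** For $v,w\in C_c^\infty$ we have
$$[v+w]_{1/2}\le\max\{[v]_{1/2},[w]_{1/2}\}+(2\|Dv\|_\infty\|w\|_\infty)^{1/2}.\tag{8}$$
Indeed, for nonzero $v,w$ put $\ell=2\|w\|_\infty/\|Dv\|_\infty$. At distances at most $\ell$, the Hölder quotient of $v$ is at most $\|Dv\|_\infty\ell^{1/2}$. At larger distances, that of $w$ is at most $2\|w\|_\infty\ell^{-1/2}$. Both numbers equal the last term of (8).

Assume $\varepsilon\le1$. Put $m=1+\sup_U|\mathcal R(S)|$ and fix $\tau\in(0,1]$ with $2\sqrt{\tau m}\le\varepsilon/2$. Starting from $v_0=0$, apply Lemma A.1 to $S+v_{k-1}$, obtain $w_k$, and set $v_k=v_{k-1}+w_k$. At step $k$ choose $\kappa$ so that both $\kappa$ and $(2\|Dv_{k-1}\|_\infty\kappa)^{1/2}$ are at most $2^{-k}\varepsilon/4$.

The residuals stay bounded by $m$, so the iteration continues. We have $\|v_k\|_\infty\le\varepsilon/4$, and (8) gives $[v_k]_{1/2}\le3\varepsilon/4$. Finally, $\int_U|\mathcal R(S+v_k)|^2$ decays geometrically. Being uniformly bounded, the residuals tend to zero in every $L^p(U)$ with $p<\infty$. Take $w=v_k$ with $k$ large. ∎

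**Proof of Theorem 2.2.** (a) Apply (6) to $S$ and $w=T_k-S$. The terms linear in $w$ tend to zero in distributions. Let $\varphi,\chi\in C_c^\infty(U)$ with $\chi=1$ near $\operatorname{supp}\varphi$. By Plancherel's theorem and $\alpha>1/2$,
$$\Big|\int\varphi\,w_j\,\partial_jw_i\Big|\le C\|\varphi w\|_{H^{1/2}}\|\chi w\|_{H^{1/2}}\le C\|w\|_{C^\alpha(U)}^2\to0 .$$
Hence $\mathcal R(S)=0$.

(b) Let $x_k(t)$ and $x(t)$ solve $\dot x_k=T_k(x_k)-x_k$ and $\dot x=S(x)-x$ from the same point of $U$. Since $S$ is locally Lipschitz, Grönwall's inequality gives $x_k\to x$ on a short time interval. We have $\frac d{dt}T_k(x_k)=\mathcal R(T_k)(x_k)\to0$ uniformly, so $S(x(t))$ is constant. Differentiate at $t=0$.

(c) For a smooth planar map $T$, write locally $b=T-x=|b|(\cos\theta,\sin\theta)$ where $b\ne0$, and put $b^\perp=|b|(-\sin\theta,\cos\theta)$. Since $\mathcal R(T)=(b\cdot\nabla)b+b$,
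$$\operatorname{div}\frac{b^\perp}{|b|}=-\frac{b\cdot\nabla\theta}{|b|}=-\frac{b^\perp\cdot\mathcal R(T)}{|b|^3}.$$
Apply this to $T_k$ and pass to the limit in distributions on $\{x\in U:S(x)\ne x\}$. The divergence vanishes for $S$, so $(S-x)^\perp\cdot\mathcal R(S)=0$ there. Elsewhere $\mathcal R(S)=0$. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 3.1.** By a diagonal argument we may assume that $S$ takes finitely many values. The term $A$ evaluates $DT$ on the range of $T$, so we keep the spirals away from that range.

Let $V=X_{1:n}\cup S(\mathbb R^D)$. Choose a smooth periodic curve $\zeta:\mathbb R\to\mathbb R^D$ and times $t_v$ with $\zeta(t_v)=v$ for $v\in V$. Its image $\Gamma$ is compact and $\nu$-null. Fix $f_1\in C_c^\infty(\mathbb R^D)$ equal to $t_v$ near each $v$, and put $S_1=\zeta\circ f_1$. Then $S_1\equiv v$ near each $v\in V$. Constants below may depend on these choices, but not on $\varepsilon$.

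Given $\varepsilon>0$, choose compact sets $K_v\subset S^{-1}(v)\setminus\Gamma$ whose union $K$ has $\nu(K)\ge1-\varepsilon$. Choose $\ell\in(0,1)$ so that the closed $\ell$-neighborhood $N$ of $\Gamma$ misses $K$. The sets $N$ and $K_v$ are compact and pairwise disjoint. Hence there is a smooth $f$ equal to $f_1$ near $N$ and to $t_v$ near each $K_v$.

Apply Theorem 2.1 to $\zeta\circ f$ on $U=\mathcal M_{n,\delta}\setminus(K\cup N)$. Since $\nu$ has bounded density, we obtain $T=\zeta\circ f+w$ with $\|w\|_\infty\le\ell$ and $\int_U|\mathcal R(T)|^2d\nu\le\varepsilon$. By construction,
$$T(\mathbb R^D)\subset N,\qquad T=S_1\text{ near }N,\qquad T\equiv v\text{ near }K_v .$$
Thus $T(X_i)=X_i$, $\nu(T\ne S)\le\varepsilon$, and $\|T-S\|^2_{L^2(\nu)}\le C\varepsilon$.

The residual vanishes on $K$. It is bounded by $C$ on $N$, and $\nu(N)\le\varepsilon$. So $B(T)\le C\varepsilon$. Finally, $DT(T(y))=DS_1(T(y))$ is bounded by $C$ everywhere and vanishes for $y\in K$. So $A(T)\le C\varepsilon$. ∎

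**Proof of Corollary 3.2.** Apply Theorem 3.1 to $S=\Pi_n$, which has $\mathcal E_0(S)=0$ and memorization score $1$, and use (1). The stated networks are dense in $C^1$ on compact sets [22, Theorem 4.1]. Both $\mathcal E$ and the score are continuous under $C^1$ convergence on a large ball whose interior contains $\overline{\mathcal M_{n,\delta}}$ and its image under $T$. ∎

**Proof of Theorem 3.3.** The construction is a double envelope in the spirit of Lasry and Lions [17], with distance in place of squared distance. Discard repeated training points. Put
$$\theta=\frac\varepsilon{2d},\qquad R=\frac\delta{1-\theta},\qquad O=\mathbb R^D\setminus\mathcal M_{n,R},\qquad f(y)=R-\operatorname{dist}(y,O).$$
Then $R\le2\delta$ and $\delta/r\le\theta/8$. Assume $h<R$.

For $y\in\mathcal M$ and a unit normal $N$ at $y$, (G1) gives $y+RN\in O$, so $f(y)\ge0$. The triangle inequality gives $f(y)\le\operatorname{dist}(y,X_{1:n})\le h$. Define
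$$\Phi(x)=\min_{y\in\mathcal M}\big\{|x-y|+f(y)\big\}.\tag{9}$$
Since $f(X_i)=0$, we have $\Phi\le\delta$ on $\overline{\mathcal M_{n,\delta}}$. We will take $T(x)$ to be the minimizer.

**1. Subgradients of $f$.** For $y\in\mathcal M$, let $\partial(y)$ be the convex hull of the vectors $P_y(c-y)/|c-y|$, where $c$ ranges over the points of $O$ nearest to $y$. This set is nonempty and compact. By the formula for directional derivatives of a distance function, the one-sided derivative of $f$ in a direction $v\in T_y\mathcal M$ is $\max_{p\in\partial(y)}\langle p,v\rangle$.

For such a point $c$ and any $y'$, the inequality $|y'-c|\le(|y'-c|^2+|y-c|^2)/(2|y-c|)$ gives
$$f(y')\ge R-|y'-c|\ge f(y)+\Big\langle\frac{c-y}{|c-y|},y'-y\Big\rangle-\frac{|y'-y|^2}{2(R-h)} .$$
Put $\Lambda=(R-h)^{-1}+r^{-1}$. Using (G1) and taking convex combinations, we obtain
$$f(y')\ge f(y)+\langle p,y'-y\rangle-\frac\Lambda2|y'-y|^2\qquad\text{for }y,y'\in\mathcal M,\ p\in\partial(y).\tag{10}$$
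If $p\ne0$, take $y'=\exp_y(tp/|p|)$. Since $|p|\le1$ and $0\le f\le h$ on $\mathcal M$, (G2) gives $h\ge|p|t-(\Lambda+r^{-1})t^2/2$ for all $t>0$. Hence
$$|p|\le\ell:=\sqrt{2h(\Lambda+r^{-1})} .$$

**2. Uniqueness and the Lipschitz bound.** Suppose $\Phi(x)\le\delta$, let $y$ minimize (9), and put $t=|x-y|\le\delta$. If $t>0$, minimality gives $\langle x-y,v\rangle/t\le\max_{p\in\partial(y)}\langle p,v\rangle$ for all tangent $v$. By convex separation, $P_y(x-y)/t\in\partial(y)$. So in all cases
$$x=y+tp+u,\qquad p\in\partial(y),\quad u\perp T_y\mathcal M,\quad|u|\le\delta .$$
Take a second decomposition $x'=y'+t'p'+u'$, and write $\Delta x=x'-x$ and $\Delta y=y'-y$. From (10), (G1) and the triangle inequality,
$$\langle p'-p,\Delta y\rangle\ge-\Lambda|\Delta y|^2,\qquad\langle u'-u,\Delta y\rangle\ge-\frac\delta r|\Delta y|^2,\qquad|t'-t|\le|\Delta x|+|\Delta y| .$$
Since $t'p'-tp=t(p'-p)+(t'-t)p'$,
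$$\langle\Delta x,\Delta y\rangle\ge\Big(1-\delta\Lambda-\frac\delta r-\ell\Big)|\Delta y|^2-\ell\,|\Delta x|\,|\Delta y| .$$
As $h\to0$, we have $\ell\to0$, and the bracket tends to $\theta-2\delta/r\ge3\theta/4$. For small $h$ this gives $|\Delta y|\le(2/\theta)|\Delta x|$. Thus the minimizer $T(x)$ is unique and $(4d/\varepsilon)$-Lipschitz on $\{\Phi\le\delta\}$.

**3. The energy vanishes.** We have $T(X_i)=X_i$, $|T(x)-x|\le\delta$, and $\operatorname{dist}(T(x),X_{1:n})\le h\le\underline\delta$. If $x'$ lies on the segment from $x$ to $y=T(x)$, then for all $z\in\mathcal M$,
$$|x'-z|+f(z)\ge\Phi(x)-|x-x'|=|x'-y|+f(y).$$
So $T(x')=y$. Therefore $\mathcal R(T)=0$ at every point of differentiability in $\mathcal M_{n,\delta}$, and $\widetilde E_n'(T)=0$.

**4. The memorized volume.** Let $\Sigma_i=O\cap\partial B(X_i,R)$. If $c\in\Sigma_i$ and $x$ lies on the segment from $X_i$ to $c$, then for all $z\in\mathcal M$,
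$$|x-z|+f(z)\ge|x-z|+R-|z-c|\ge R-|x-c|=|x-X_i| .$$
Hence $T=X_i$ on the cone over $\Sigma_i$ with apex $X_i$, truncated at radius $\delta$. These cones are disjoint because $T$ is single-valued, and the sets $\Sigma_i$ cover $\partial\mathcal M_{n,R}$. The total volume of the cones is therefore
$$\frac{\delta^D}{DR^{D-1}}\sum_i\mathcal H^{D-1}(\Sigma_i)\ \ge\ \frac{\delta^D}{DR^{D-1}}\operatorname{Per}(\mathcal M_{n,R}).$$
We have $\mathcal M_{R-h}\subset\mathcal M_{n,R}\subset\mathcal M_R$. Along any sequence of samples with $h\to0$, lower semicontinuity of perimeter gives $\liminf\operatorname{Per}(\mathcal M_{n,R})\ge\operatorname{Per}(\mathcal M_R)$. In normal coordinates, (G2) yields
$$\operatorname{Per}(\mathcal M_R)\ge(1-R/r)^d\operatorname{vol}(\mathcal M)\,(D-d)\,\omega_{D-d}R^{D-d-1},$$
$$|\mathcal M_{n,\delta}|\le|\mathcal M_\delta|\le(1+\delta/r)^d\operatorname{vol}(\mathcal M)\,\omega_{D-d}\,\delta^{D-d}.$$
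The lower limit of the memorized fraction is thus at least
$$\Big(1-\frac dD\Big)\Big(\frac\delta R\cdot\frac{1-R/r}{1+\delta/r}\Big)^d\ge\Big(1-\frac dD\Big)\Big(1-\frac{11\theta}8\Big)^d\ge\Big(1-\frac dD\Big)\Big(1-\frac{11\varepsilon}{16}\Big).$$
This proves the volume bound for all sufficiently small $h$.

**5. Smoothing.** Extend $T$ to $\mathbb R^D$ by Kirszbraun's theorem and mollify. The mollifications keep the Lipschitz bound and converge uniformly, and their derivatives converge almost everywhere. Their energies tend to zero by dominated convergence. ∎

### A.4 Proofs for Section 4

We prove the two lemmas first. Constants depend only on $d,r,\rho_0$, and in the last proof also on $\rho_1$.

**Proof of Lemma 4.4.** Put $u=\sigma Z-g(Z)$, and work in an orthonormal basis that diagonalizes $\mathbb E[g(Z)g(Z)^\top]$. Let $a_k$ and $b_k$ be the $L^2$ norms of the coordinates $g_k(Z)$ and $u_k$. By independence,
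$$\mathbb E\langle u,g(Z')\rangle^2=\sum_ka_k^2b_k^2 .$$
Since $g_k(Z)+u_k=\sigma Z_k$, we have $\max\{a_k,b_k\}\ge\sigma/2$. Let $Q$ project onto the coordinates with $a_k\ge b_k$. The $k$th coordinate of $g(Z)-\sigma QZ$ is $-u_k$ for these $k$, and $g_k(Z)$ for the others. Therefore
$$\mathbb E|g(Z)-\sigma QZ|^2=\sum_k\min\{a_k,b_k\}^2\le\frac4{\sigma^2}\sum_ka_k^2b_k^2.\qquad∎$$

**Proof of Lemma 4.5.**

**1. Two Gaussian suprema.** Put $V(y)=(P_y-P_x)Z$ for $y\in\mathcal M$. By (G2) and equivalence of Gaussian moments, $\|V(y)-V(y')\|_{L^p}\le C_p\,d_{\mathcal M}(y,y')$. By (G3), a geodesic ball of radius $t$ has a $2^{-k}t$-net of size at most $C2^{kd}$. Chaining along these nets gives, for $p>d$ and all $t>0$,
$$\Big\|\sup_{d_{\mathcal M}(x,y)\le t}|V(y)|\Big\|_{L^p}\le C_p\sum_{k\ge0}2^{kd/p}\,2^{-k}t\le C_pt .$$
Consequently the variables
$$\Theta_0=\sup_{y\in\mathcal M}|P_yZ|,\qquad\Theta_1=\sup_{y\in\mathcal M}\frac{\sigma|V(y)|}{\sigma^2+d_{\mathcal M}(x,y)^2}$$
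have $L^p$ norms at most $C_p$. For $\Theta_0$, use the diameter bound and $\operatorname{rank}P_x=d$. For $\Theta_1$, the ball of radius $\sigma$ contributes $C_p$, and the shell between radii $2^{k-1}\sigma$ and $2^k\sigma$ contributes $C_p2^{-k}$.

**2. Localization.** Let $L=x+\sigma P_xZ$ and $h_K=\max_{\mathcal M}\operatorname{dist}(\cdot,K)$. Let $y_1\in K$ be nearest to $x+\sigma Z$, and let $y_2\in K$ be nearest to $L$. Since $x\in K$,
$$|y_1-x|^2\le2\sigma\langle Z,y_1-x\rangle\le2\sigma\Theta_0\,d_{\mathcal M}(x,y_1),\qquad|y_2-x|\le2\sigma\Theta_0 .$$
The middle inequality follows by integrating along a geodesic. By (G3), a minimizing geodesic from $y_1$ to $y_2$ stays within geodesic distance $C\sigma\Theta_0$ of $x$. Comparing $L$ with $\exp_x(\sigma P_xZ)$ also gives $|y_2-L|\le h_K+C\sigma^2\Theta_0^2$.

**3. Comparison.** With $\psi(y)=\langle P_x^\perp Z,y-x\rangle$,
$$|x+\sigma Z-y|^2=|L-y|^2-2\sigma\psi(y)+\sigma^2|P_x^\perp Z|^2 .$$
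The gradient of $\psi$ on $\mathcal M$ is $P_yP_x^\perp Z=P_yV(y)$. On the geodesic of Step 2 its length is at most $C\sigma\Theta_1(1+\Theta_0^2)$. Minimality of $y_1$ and (G3) give
$$|L-y_1|^2-|L-y_2|^2\le2\sigma\big(\psi(y_1)-\psi(y_2)\big)\le C\sigma^2\Theta_1(1+\Theta_0^2)\big(|L-y_1|+|L-y_2|\big).$$
Hence $|L-y_1|\le|L-y_2|+C\sigma^2\Theta_1(1+\Theta_0^2)$. Take $\Xi=C(1+\Theta_1)(1+\Theta_0^2)$. ∎

**Proof of Theorem 4.2.**

**1. The sampling event.** Consider the balls centered on a minimal $h_n/2$-net of $\mathcal M$, with radii $2^kh_n/2\le r$, $k\ge0$. There are at most $Cn\log n$ of them, and each has $\mu$-mass at least $cC_0^d\log n/n$. If $C_0$ is large, Chernoff's bound shows that, with probability at least $1-n^{-4}$, each has $\mu_n$-mass within a factor $2$ of its $\mu$-mass. Placing an arbitrary ball between two of these gives
$$ct^d\le\mu_n(B(z,t))\le Ct^d\qquad\text{for }z\in\mathcal M,\ h_n\le t\le r/4.\tag{11}$$
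In particular $h\le h_n$. We work on this event and take $c_0\le r/8$.

To prove (3), we may assume $F_n(T)<\infty$, so that $T\in L^2(\gamma_i)$ for all $i$. Let $G_i$ and $H_i$ be the two terms of (2) conditioned on $I=i$. Put $e_i=2G_i^{1/2}$ and $P_i=P_{X_i}$. By Lemma 4.4, applied to $g(z)=T(X_i+\sigma z)-X_i$, there are orthogonal projections $Q_i$ such that
$$\|T-L_i\|_{L^2(\gamma_i)}\le e_i,\qquad L_i(y):=X_i+Q_i(y-X_i).\tag{12}$$
Lemma 4.5 with $K=\mathcal M$ then gives
$$\|T-\Pi_{\mathcal M}\|_{L^2(\gamma_i)}\le e_i+\sigma\|Q_i-P_i\|_F+C\sigma^2.\tag{13}$$
It remains to bound the middle term.

**2. Projections of the wrong rank.** We have $\|T-\Pi_n\|_{L^2(\gamma_i)}\le H_i^{1/2}+\underline\delta$. Combine this with (12) and with Lemma 4.5 for $K=X_{1:n}$. If $c_0$ is small,
$$\sigma\|Q_i-P_i\|_F\le e_i+H_i^{1/2}+\underline\delta+h_n+C\sigma^2\le e_i+H_i^{1/2}+\sigma/2 .$$
Moreover,
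$$\|Q_i-P_i\|_F^2=\operatorname{rank}Q_i+d-2\operatorname{tr}(Q_iP_i)\ge|\operatorname{rank}Q_i-d| .\tag{14}$$
If $\operatorname{rank}Q_i\ne d$, the term $\sigma/2$ can therefore be absorbed, and
$$\sigma\|Q_i-P_i\|_F\le2\big(e_i+H_i^{1/2}\big).\tag{15}$$

**3. Neighboring projections agree.** Let $J_i=\{j:|X_j-X_i|\le\sigma\}$. For $j\in J_i$,
$$\|d\gamma_j/d\gamma_i\|_{L^2(\gamma_i)}=\exp\big(|X_j-X_i|^2/(2\sigma^2)\big)\le2 .$$
Since $\gamma_j$ has mean $X_j$, we have $Q_i^\perp(X_j-X_i)=\int(L_j-L_i)\,d\gamma_j$. By (12) and the Cauchy–Schwarz inequality,
$$|Q_i^\perp(X_j-X_i)|\le\int|L_j-T|\,d\gamma_j+\int|T-L_i|\,d\gamma_j\le e_j+2e_i .$$
With (G1), this gives
$$|Q_i^\perp P_i(X_j-X_i)|\le e_j+2e_i+C\sigma^2.\tag{16}$$

**4. Projections of the correct rank.** Let $v\in T_{X_i}\mathcal M$ be a unit vector. By (11), at least $cn\sigma^d$ sample points lie within $\sigma/8$ of $\exp_{X_i}(\sigma v/2)$. Their indices belong to $J_i$, and (G2) shows that they satisfy $\langle X_j-X_i,v\rangle\ge\sigma/4$. Hence
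$$\frac1{n\sigma^d}\sum_{j\in J_i}P_i(X_j-X_i)(X_j-X_i)^\top P_i\succeq c\sigma^2P_i .$$
If $\operatorname{rank}Q_i=d$, the identity in (14) reads $\|Q_i-P_i\|_F^2=2\operatorname{tr}(Q_i^\perp P_i)$. Take the trace of the last display against $Q_i^\perp$. Using (16) and $|J_i|\le Cn\sigma^d$, we obtain
$$\sigma^2\|Q_i-P_i\|_F^2\le C\Big(e_i^2+\sigma^4+\frac1{n\sigma^d}\sum_{j\in J_i}e_j^2\Big).\tag{17}$$
Insert (15) or (17) into the square of (13), and average over $i$. Each $j$ belongs to at most $Cn\sigma^d$ of the sets $J_i$. This proves (3).

**5. The converse.** Fix $i$. Put $\zeta=T(X_i+\sigma Z)-X_i-\sigma P_iZ$, and define $\zeta'$ from $Z'$ in the same way. Lemma 4.5 gives $\|\zeta\|_{L^2}\le\varepsilon+C\sigma^2\le C\sigma$. The inner product in (2) equals
$$\sigma\langle P_i^\perp Z,\zeta'\rangle-\sigma\langle\zeta,P_iZ'\rangle-\langle\zeta,\zeta'\rangle .$$
By independence,
$$G_i^{1/2}\le2\|\zeta\|_{L^2}+\|\zeta\|_{L^2}^2/\sigma\le C(\varepsilon+\sigma^2).$$
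Lemma 4.5 also gives $|\Pi_{\mathcal M}Y-\Pi_nY|\le h_n+2\sigma^2\Xi$. Since $h_n\le\underline\delta$, it follows that $H_i^{1/2}\le\varepsilon+C\sigma^2$. ∎

**Proof of Theorem 4.3.** We compare the generated law with a heat smoothing of $\mu_n$, which we estimate by the method of [2].

**1. The exceptional event.** For every sample, $|T-\Pi_{\mathcal M}|\le(|T-\Pi_n|-\underline\delta)_++C$. The event of Theorem 4.2 fails with probability at most $n^{-4}\le\sigma^4$. Hence
$$\mathbb E\|T-\Pi_{\mathcal M}\|_{L^2(\nu_\sigma)}^2\le C(\bar F+\sigma^4).\tag{18}$$
The bound on $G_i$ in Step 5 above holds for every sample, so always $F_n(\Pi_{\mathcal M})\le C$. Thus $\mathbb E\inf F_n\le C\sigma^4$, and the last assertion of the theorem follows from the others.

**2. Coupling with Brownian motion.** Let $W$ be a standard Brownian motion in $\mathbb R^D$. Brownian motion on $\mathcal M$ started at $x$ solves
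$$d\beta_s=P_{\beta_s}\,dW_s+\tfrac12\vec H(\beta_s)\,ds,$$
where $\vec H$ is the trace of the second fundamental form [14, Chapter 3]. Since $|\vec H|\le d/r$, we have $\mathbb E|\beta_s-x|^2\le Cs$ for $s\le1$. Put $t=\sigma^2$. By Itô's isometry, (G2) and (G3),
$$\mathbb E|\beta_t-x-P_xW_t|^2\le2\int_0^t\mathbb E\|P_{\beta_s}-P_x\|_F^2\,ds+Ct^2\le C\sigma^4 .$$
Take $x=X_I$ and $\sigma Z=W_t$. Given the sample, let $\pi$ be the law of $\beta_t$ and $q$ its density. Lemma 4.5 and (18) yield
$$\mathbb E\,\mathcal W_2(T_\#\nu_\sigma,\pi)\le C(\bar F^{1/2}+\sigma^2).\tag{19}$$

**3. Spectral estimates.** Let $(\lambda_k,\varphi_k)_{k\ge1}$ be the nonconstant orthonormal eigenpairs of $-\Delta_{\mathcal M}$. Gromov's eigenvalue bound states that $\lambda_k\ge ck^{2/d}$, where $c$ depends only on the dimension, an upper bound on the diameter and a lower bound on Ricci curvature; see [13]. These are controlled by (G2) and (G3).

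The coefficients of $q$ are $\hat q_k=e^{-t\lambda_k/2}\int\varphi_k\,d\mu_n$. Therefore
$$\mathbb E|\hat q_k-\hat\rho_k|^2\le(1-e^{-t\lambda_k/2})^2\hat\rho_k^2+\frac{\rho_0}ne^{-t\lambda_k}.$$
Use $(1-e^{-a})^2\le\min\{a,a^2\}$ and $\sum_k\lambda_k\hat\rho_k^2\le\rho_1^2$. Summing with and without the weights $\lambda_k^{-1}$ gives
$$\mathbb E\|q-\rho\|_{\dot H^{-1}}^2\le C\Big(\sigma^4+\frac{v_d(\sigma)^2}n\Big),\qquad\mathbb E\|q-\rho\|_{L^2}^2\le C\Big(\sigma^2+\frac1{n\sigma^d}\Big).\tag{20}$$
Since $\rho\ge\rho_0^{-1}$, Peyre's inequality [21, Corollary 2.3] gives $\mathcal W_2(\mu,\pi)\le2\rho_0^{1/2}\|q-\rho\|_{\dot H^{-1}}$. Together with (19), this proves (4).

**4. The memorization score.** By (G3), $\mu(N_a)\le Cna^d$, so $m_n\ge cn^{-1/d}$ for every sample. Put $\varrho(x)=\operatorname{dist}(x,X_{1:n})$. For $x\in\mathcal M$, (G3) gives $\mathbb P(\varrho(x)>a)\le e^{-cna^d}$. Hence $\mathbb E\|\varrho\|_{L^2(\mathcal M)}^2\le Cn^{-2/d}$.

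Since $\pi(N_a)-\mu(N_a)=\int_{\{\varrho>a\}}(\rho-q)$, Fubini's theorem gives
$$m_n\operatorname{Memo}(\pi)\le\int_{\mathcal M}\varrho\,|\rho-q| .$$
By the Cauchy–Schwarz inequality and (20),
$$\mathbb E\operatorname{Memo}(\pi)\le C\big(\sigma+(n\sigma^d)^{-1/2}\big).$$
Finally, $\sigma\le n^{1/d}\sigma^2$ by Assumption 4.1(ii). Combining the last display with (1) and (19) proves (5). ∎
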